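\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.0in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{On the Exact Stepsize and Relaxation Ranges of a Conceptual Algorithm for Three Operator Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, necessary and sufficient convergence conditions are found for the two projection variants of forward-backward-half-forward splitting due to Bello-Cruz and Hazaimah. Method 1 is designed to converge weakly, and Method 2 to converge strongly to the solution nearest the starting point. We ask when they do so for every solvable problem whose single-valued part is the sum of a $\beta$-cocoercive operator and a monotone operator that is uniformly continuous on bounded sets. Let $\delta$ be the backtracking tolerance, $\bar\delta$ the shift of the separating halfspace, and $\alpha_{-1}$ the initial stepsize. (i) Without relaxation, the exact condition is $\alpha_{-1}<2\beta(1-\delta+\bar\delta)$ for Method 1 and $\alpha_{-1}\le4\beta\bar\delta$ for Method 2. (ii) If $\alpha_{-1}\le4\beta\bar\delta$ and the $k$th displacement is multiplied by $\gamma_k\in(0,1]$, the exact condition is $\sum\gamma_k=\infty$ for Method 1, but $\sum\gamma_k^2=\infty$ for Method 2. (iii) A single factor $\gamma_k>1$ with $k\ge1$, however close to one, makes Method 2 fail on some problem. All the counterexamples are finite-dimensional and have Lipschitz continuous single-valued parts.
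\end{abstract}

\section{Introduction}

We are concerned with the following inclusion problem in a real Hilbert space $\HH$:
\begin{equation}\label{problem}
\mbox{Find}\quad x\in\HH\quad\mbox{such that}\quad 0\in(A_1+A_2+B)x.
\end{equation}
Here $A_1:\HH\to\HH$ is $\beta$-cocoercive, $A_2:\HH\to\HH$ is monotone and uniformly continuous on bounded sets, and $B:\HH\rightrightarrows\HH$ is maximal monotone. We write $A:=A_1+A_2$ and suppose that the solution set $Z:=\zer(A+B)$ is nonempty. When $B$ is the normal cone $\mathcal N_C$ of a closed convex set $C$, problem \eqref{problem} is a variational inequality. Constrained convex programs and primal-dual formulations give further instances; see \cite{BD}.

\subsection{Projection Iterations and Their Parameters}

The forward-backward-half-forward (FBHF) method of Brice\~no-Arias and Davis \cite{BD} refines Tseng's method \cite{Tseng} by evaluating $A_1$ only once per iteration. Bello-Cruz and Hazaimah \cite{BH} replaced its last step by a projection. They compute $\bar x^k=J_{\alpha_kB}(x^k-\alpha_kAx^k)$, where $\alpha_k$ is obtained by backtracking from $\alpha_{k-1}$ until
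\[
\alpha_k\la A_2x^k-A_2\bar x^k,x^k-\bar x^k\ra\le\delta\|x^k-\bar x^k\|^2 .
\]
This is a test of the type used in \cite{ST}. The two points define a halfspace $T_k$, whose boundary is shifted by an amount proportional to a parameter $\bar\delta\in(0,1-\delta)$ to account for $A_1$. {\bf Method 1} projects $x^k$ onto $T_k$. {\bf Method 2} projects $x^0$ onto the intersection of $T_k$ with a second halfspace $\Gamma_k$, following Haugazeau \cite{Haugazeau}; see also \cite{BC01,SS}.

Both methods are analyzed in \cite{BH} under the hypothesis
\begin{equation}\label{old}
\alpha_{-1}\le4\beta\bar\delta .
\end{equation}
It is also stated there, without proof, that {\bf Method 2} remains strongly convergent with under-projections, over-projections or inexact projections. We examine how far \eqref{old} can be weakened and which relaxations are possible. To this end we multiply the $k$th displacement $x^{k+1}-x^k$ of each method by a factor $\gamma_k>0$. We say that a method \emph{always converges} if it has its intended behavior for every instance of \eqref{problem} with the given $\beta$ and every starting point. Our results are the following.

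\begin{description}
\item[(i)] With $\gamma_k\equiv1$, {\bf Method 1} always converges if and only if $\alpha_{-1}<2\beta(1-\delta+\bar\delta)$, and {\bf Method 2} always converges if and only if \eqref{old} holds. The first range is strictly larger than \eqref{old}, and it does not shrink to zero with $\bar\delta$. We also find the exact range of {\bf Method 1} for every constant relaxation. The counterexamples are linear variational inequalities in $\RR^4$.

\item[(ii)] Assume \eqref{old} and $\gamma_k\in(0,1]$. Then {\bf Method 1} always converges if and only if $\sum\gamma_k=\infty$, whereas {\bf Method 2} always converges if and only if
\[
\sum_{k\in\NN}\gamma_k^2=\infty .
\]
For every square summable sequence, such as $\gamma_k=(k+1)^{-2/3}$, there is an affine strongly monotone variational inequality in $\RR^3$ on which {\bf Method 2} never leaves a small ball around $x^0$, far from the solution.

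\item[(iii)] If $\gamma_K>1$ for a single $K\ge1$, then {\bf Method 2} fails on some strongly monotone Lipschitz variational inequality, whatever the other parameters are. So the statement in \cite{BH} does not hold for over-projections, nor for inexact projections controlled only by the size of the error. This rests on an interpolation lemma showing that the algorithm can be made to produce almost any prescribed finite list of sufficiently shallow cuts.
\end{description}

The closest earlier result on {\bf Method 1} is due to Giselsson \cite{Gis}, who uses a halfspace of the same form; see also \cite{BuiC}. Suppose that $A_2$ is $L$-Lipschitz with $\alpha_{-1}L\le\delta$ and that the relaxation is constant. Then the sufficiency of our stepsize range follows from Theorem 2 of \cite{Gis}, by reading each step as a relaxed projection onto the halfspace used there. For this method, what we add is necessity, and sufficiency when the stepsizes or the relaxations may tend to zero. The latter also closes a gap in \cite{BH}; see Remark \ref{gap}.

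For methods of Haugazeau type, the customary relaxation moves the cut toward $x^k$ and keeps the projection of $x^0$ exact \cite{Acta}. Likewise, the errors allowed in \cite{MR} occur in the resolvent. Relaxing the displacement is a different operation. It is the explicit Euler scheme for a flow of the kind considered in \cite{BDR}, and we know of no earlier exact criterion for it. A condition on the sum of squares is familiar from the proximal point algorithm \cite{BL}, where it concerns the stepsizes. Rotations are a classical source of counterexamples, and they have recently given sharp parameter bounds for other splitting methods \cite{Shehu,STV}.

Section \ref{sec2} collects background material and Section \ref{sec3} states the algorithm. The proofs are in Section \ref{sec4}, where the main results are Theorems \ref{main1} and \ref{main2}. Section \ref{sec5} lists what remains open.

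\section{Preliminaries}\label{sec2}

We write $\NN=\{0,1,2,\dots\}$, $\Pi_C$ for the projection onto a nonempty closed convex set $C$, and $J_B:=(I+B)^{-1}$ for the resolvent of $B$. An operator $G$ is $\beta$-cocoercive if $\la Gx-Gy,x-y\ra\ge\beta\|Gx-Gy\|^2$ for all $x,y$, or equivalently if $I-2\beta G$ is nonexpansive. The operator $A$ is uniformly continuous on balls, and hence bounded on bounded sets. Put
\[
M:=A+B,\qquad F_\alpha x:=J_{\alpha B}(x-\alpha Ax)\quad(\alpha>0).
\]
By the definition of the resolvent,
\begin{equation}\label{incl}
\frac{x-F_\alpha x}{\alpha}-Ax\in B(F_\alpha x),
\end{equation}
and the fixed points of $F_\alpha$ are the points of $Z$.

\begin{lemma}[Chapters 5, 20, 23 and 25 of \cite{BC}]\label{facts}
The following hold.
\begin{description}
\item[(i)] $M$ is maximal monotone, $Z$ is closed and convex, and $J_{\alpha B}$, $J_{\alpha M}$ and $I-J_{\alpha M}$ are nonexpansive maps defined on all of $\HH$.
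\item[(ii)] If $v^k\in My^k$, $y^k\rightharpoonup y$ and $v^k\to0$, then $y\in Z$.
\item[(iii)] If $\|x^k-z\|$ is nonincreasing for every $z\in Z$ and all weak accumulation points of $(x^k)_{k\in\NN}$ lie in $Z$, then $(x^k)_{k\in\NN}$ converges weakly to a point of $Z$.
\end{description}
\end{lemma}

We need the known fact that
\begin{equation}\label{mono}
\|x-F_\alpha x\|\le\|x-F_{\alpha'}x\|\qquad\text{whenever }0<\alpha<\alpha'.
\end{equation}
To see it, call the two sides $t$ and $t'$. By \eqref{incl}, the monotonicity of $B$ and the Cauchy--Schwarz inequality, $(t/\alpha-t'/\alpha')(t'-t)\ge0$, which excludes $t>t'$.

Kirszbraun's theorem \cite{Kir} says that a nonexpansive map from a subset of $\RR^d$ to $\RR^d$ has a nonexpansive extension to $\RR^d$. It yields an extension result of a standard kind; compare \cite{RTBG}.

\begin{proposition}\label{extend}
Let $X\subset\RR^d$ be finite, and let $G:X\to\RR^d$ satisfy $\la Gx-Gy,x-y\ra>0$ for all distinct $x,y\in X$. Then $G$ extends to a strongly monotone Lipschitz operator on $\RR^d$.
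\end{proposition}
\begin{proof}
Since $X$ is finite, $G-\mu I$ is $b$-cocoercive on $X$ for some small $\mu,b>0$. Extend $I-2b(G-\mu I)$ to a nonexpansive map $N$ on $\RR^d$, and take $\mu I+(I-N)/(2b)$.
\end{proof}

Finally, we recall the optimality conditions for projecting onto two halfspaces $\{x\mid\la n_i,x\ra\le b_i\}$, $i=1,2$. A point $p$ of their intersection is the projection of $x^0$ if and only if
\begin{equation}\label{kkt}
x^0-p=c_1n_1+c_2n_2\quad\text{for some }c_1,c_2\ge0\text{ with }c_i\big(\la n_i,p\ra-b_i\big)=0 .
\end{equation}

\begin{proposition}\label{tangent}
Let $g>0$ and $-w=\chi x+q$, where $\chi\in\RR$, $q\ne0$, $\la q,x\ra=0$ and $g\chi\le\|q\|^2$. Then the projection of $0$ onto $\{y\mid\la w,y-x\ra\le-g\}\cap\{y\mid\la-x,y-x\ra\le0\}$ is $x+gq/\|q\|^2$.
\end{proposition}
\begin{proof}
The point $p=x+gq/\|q\|^2$ satisfies both constraints with equality. Moreover, $-p=c_1w+c_2(-x)$ with $c_1=g/\|q\|^2>0$ and $c_2=1-g\chi/\|q\|^2\ge0$. So \eqref{kkt} holds.
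\end{proof}

\section{The Relaxed Conceptual Algorithm}\label{sec3}

Fix $\theta,\delta,\bar\delta\in(0,1)$ with $\sigma:=1-\delta-\bar\delta>0$, an initial stepsize $\alpha_{-1}>0$, and positive numbers $(\gamma_k)_{k\in\NN}$. We say that $\alpha$ is \emph{accepted at} $x$ if
\begin{equation}\label{test}
\alpha\la A_2x-A_2F_\alpha x,x-F_\alpha x\ra\le\delta\|x-F_\alpha x\|^2,
\end{equation}
and \emph{rejected} otherwise.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\noindent{\bf Relaxed Conceptual Algorithm.}

\medskip
\noindent{\bf Step 0. (Initialization):} Choose $x^0\in\HH$.

\medskip
\noindent{\bf Step 1. (Backtracking):} Let $\alpha_k$ be the first of the numbers $\alpha_{k-1},\theta\alpha_{k-1},\theta^2\alpha_{k-1},\dots$ that is accepted at $x^k$. Put $\bar x^k:=F_{\alpha_k}x^k$ and $t_k:=\|x^k-\bar x^k\|$. If $t_k=0$, stop.

\medskip
\noindent{\bf Step 2. (Projection):} Put $w^k:=(x^k-\bar x^k)/\alpha_k-(A_2x^k-A_2\bar x^k)$ and
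\[
T_k:=\big\{x\mid\la w^k,x-\bar x^k\ra\le\bar\delta\,t_k^2/\alpha_k\big\},\qquad
\Gamma_k:=\big\{x\mid\la x^0-x^k,x-x^k\ra\le0\big\}.
\]
Let $p^k:=\Pi_{T_k}(x^k)$ in {\bf Method 1} and $p^k:=\Pi_{T_k\cap\Gamma_k}(x^0)$ in {\bf Method 2}. Set
\[
x^{k+1}:=x^k+\gamma_k(p^k-x^k).
\]
\end{minipage}}\end{center}

For $\gamma_k\equiv1$ these are the methods of \cite{BH}. If the algorithm stops, then $x^k\in Z$, and we regard the sequence as constant from then on. If $T_k\cap\Gamma_k=\varnothing$, we say that {\bf Method 2} \emph{breaks down}.

\begin{definition}
Fix $\beta>0$. An \emph{admissible problem} consists of a real Hilbert space, operators satisfying the assumptions stated after \eqref{problem}, and a starting point. {\bf Method 1} \emph{always converges} if, for every admissible problem, its iterates converge weakly to a point of $Z$. {\bf Method 2} \emph{always converges} if, for every admissible problem, it does not break down and its iterates converge strongly to $\Pi_Z(x^0)$.
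\end{definition}

Suppose that $t_k\neq0$. By \eqref{test} and the monotonicity of $A_2$,
\begin{equation}\label{ak}
\la w^k,x^k-\bar x^k\ra=a_k\,\frac{t_k^2}{\alpha_k}\qquad\text{for some }a_k\in[1-\delta,1].
\end{equation}
Consequently,
\begin{equation}\label{gk}
T_k=\big\{x\mid\la w^k,x-x^k\ra\le-g_k\big\},\qquad g_k:=(a_k-\bar\delta)\frac{t_k^2}{\alpha_k}\ge\sigma\frac{t_k^2}{\alpha_k}>0,
\end{equation}
and $d_k:=\dist(x^k,T_k)=g_k/\|w^k\|$. We measure the initial stepsize by
\[
\kappa:=\frac{\alpha_{-1}}{4\beta},
\]
so that \eqref{old} reads $\kappa\le\bar\delta$. Multiplying the three operators by a positive constant and dividing $\alpha_{-1}$ by the same constant changes neither the iterates nor $\kappa$. Therefore, \emph{in all the examples we take $\alpha_{-1}=1$ and $\beta=1/(4\kappa)$}.

\section{Convergence Analysis}\label{sec4}

We begin with four lemmas that serve both methods. The first uses the argument by which \cite{BH} shows that {\bf Step 1} is well defined.

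\begin{lemma}\label{reject}
Let $(y^n)_{n\in\NN}$ be bounded, let $s_n\to0$, and suppose that $s_n>0$ is rejected at $y^n$ for every $n$. Then $\|y^n-F_{s_n}y^n\|/s_n\to0$. Moreover, the backtracking in {\bf Step 1} is finite.
\end{lemma}
\begin{proof}
For $z\in Z$ we have $z=F_sz$, and hence
\begin{equation}\label{trial}
\|F_sy-z\|\le\|y-z\|+s\|Ay-Az\|.
\end{equation}
So the points $F_{s_n}y^n$ are bounded. Rejection gives
\[
\delta\|y^n-F_{s_n}y^n\|\le s_n\|A_2y^n-A_2F_{s_n}y^n\|.
\]
The last norm is bounded, so $y^n-F_{s_n}y^n\to0$. By uniform continuity that norm then tends to zero, which proves the first claim. If every trial at a point $x$ were rejected, the first claim with $y^n\equiv x$, together with \eqref{incl} and Lemma \ref{facts}(ii), would give $x\in Z$. But every stepsize is accepted at a solution.
\end{proof}

\begin{lemma}\label{good}
Suppose that the algorithm generates an infinite bounded sequence with $\liminf_kd_k=0$. Then $\liminf_kt_k/\alpha_k=0$. Moreover, there are vectors $v^k\in M\bar x^k$ and a function $\phi$ with $\lim_{\varepsilon\downarrow0}\phi(\varepsilon)=0$ such that $\|v^k\|\le\phi(\varepsilon)$ whenever $t_k\le\varepsilon\alpha_k$.
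\end{lemma}
\begin{proof}
By \eqref{trial}, one ball contains all the points $x^k$ and $\bar x^k$. If $\alpha_k$ is eventually constant, then $(w^k)_{k\in\NN}$ is bounded, and the first claim follows from $d_k\ge\sigma t_k^2/(\alpha_k\|w^k\|)$. Otherwise $\alpha_k\to0$, and $\alpha_k/\theta$ is rejected at $x^k$ for infinitely many $k$. Along those indices $t_k/\alpha_k\to0$, by Lemma \ref{reject} and \eqref{mono}.

By \eqref{incl}, $v^k:=(x^k-\bar x^k)/\alpha_k-(Ax^k-A\bar x^k)$ belongs to $M\bar x^k$. Take $\phi(\varepsilon):=\varepsilon+\omega_A(\varepsilon\alpha_{-1})$, where $\omega_A$ is the modulus of continuity of $A$ on the ball.
\end{proof}

The next estimate is standard. For $v=0$ it is the separation property used in \cite{BH,Gis}.

\begin{lemma}\label{sep}
If $v\in My$, then $\la w^k-v,\bar x^k-y\ra\ge-\kappa t_k^2/\alpha_k$. In particular, $Z\subseteq T_k$ when $\kappa\le\bar\delta$.
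\end{lemma}
\begin{proof}
We have $w^k-A_1x^k\in(A_2+B)\bar x^k$ and $v-A_1y\in(A_2+B)y$. With $\Delta:=A_1x^k-A_1y$, monotonicity and cocoercivity give
\[
\la w^k-v,\bar x^k-y\ra\ge\la\Delta,\bar x^k-y\ra\ge\beta\|\Delta\|^2-t_k\|\Delta\|\ge-\frac{t_k^2}{4\beta}\ge-\kappa\frac{t_k^2}{\alpha_k},
\]
where the last step uses $\alpha_k\le\alpha_{-1}$. The second claim is the case $v=0$.
\end{proof}

We now show that equality can hold in Lemma \ref{sep} at every iteration, together with any prescribed value of $a_k$ in \eqref{ak}. Identify $\RR^4$ with $\CC^2$, so that $\la x,y\ra=\re\,(x|y)$, where $(x|y):=x_1\overline{y_1}+x_2\overline{y_2}$. Put $e:=(1,0)$.

\begin{lemma}\label{spiral}
Let $a\in[1-\delta,1]$ and $0<\tau\le\kappa$. There are a linear $1/(4\kappa)$-cocoercive operator $A_1$, a linear monotone operator $A_2$, a subspace $C\subset\CC^2$ and a number $\zeta\in\CC\setminus\{0\}$ with $\re\zeta=2(a-\tau)$, such that the following hold with $B=\mathcal N_C$.
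\begin{description}
\item[(i)] $Z=\{0\}$.
\item[(ii)] At every nonzero $x^k\in\CC e$ the stepsize $1$ is accepted, and it gives $w^k=\zeta x^k$, $t_k^2=2\|x^k\|^2$ and $a_k=a$.
\item[(iii)] If $\tau<\kappa$, then $A_1$ is the gradient of a convex quadratic function. If $a=1$, then $A_2$ is skew.
\end{description}
\end{lemma}
\begin{proof}
Let $s:=\tau/\kappa$ if $\tau<\kappa$, and $s:=1/2$ if $\tau=\kappa$. Put $c:=\sqrt{1-s^2}$ and
\[
f:=(ic,s),\qquad u:=e-f,\qquad C:=\CC f,\qquad\zeta:=2(a-\tau)-2i\tau/c .
\]
Then $\|f\|=1$, $\la e,f\ra=0$, $\|u\|^2=2$, and $\{u,f\}$ is a basis of $\CC^2$. Also,
\begin{equation}\label{zeta}
\la\zeta e,f\ra=-2\tau,\qquad\la\zeta e,u\ra=2a .
\end{equation}
If $\tau<\kappa$, let $A_1x:=2\kappa(x_1-x_2,\,x_2-x_1)$, which is symmetric and positive semidefinite with norm $4\kappa$. If $\tau=\kappa$, let $A_1:=2\kappa(I-V)$, where $V$ is unitary and $Ve=f$. In both cases $A_1$ is $1/(4\kappa)$-cocoercive, $A_1f\ne0$, and $\la A_1e,f\ra=-2\tau$.

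Define a complex-linear operator $A_2$ by
\[
A_2u=u-\zeta e,\qquad(A_2f|f)=(\zeta e-A_1e|f),\qquad(A_2f|u)=-(f|A_2u).
\]
By \eqref{zeta}, $\la A_2u,u\ra=2(1-a)$ and $\la A_2f,f\ra=0$. For $y=c_1u+c_2f$, the two mixed terms of $(A_2y|y)$ have a purely imaginary sum. Hence
\[
\la A_2y,y\ra=2(1-a)|c_1|^2\ge0 .
\]
So $A_2$ is monotone, and (iii) holds. A point $y\in Z$ lies in $C$ and satisfies $\la Ay,y\ra=0$. By cocoercivity $A_1y=0$, so $y=0$. Since $0\in Z$, this proves (i).

Finally, $e-Ae=f+(\zeta e-A_1e-A_2f)$, and the vector in parentheses is orthogonal to $C$. Thus $F_1e=f$. The stepsize $1$ is accepted at $e$ because $\la A_2u,u\ra=(1-a)\|u\|^2\le\delta\|u\|^2$, and the resulting normal vector is $u-A_2u=\zeta e$. Together with \eqref{zeta}, this is (ii) for $x^k=e$. The general case follows because $A_1$, $A_2$ and $\Pi_C$ are complex-linear.
\end{proof}

\subsection{The Exact Range of Method 1}

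For {\bf Method 1} we have $x^{k+1}=x^k-\lambda_kw^k$, where $\lambda_k:=\gamma_kg_k/\|w^k\|^2$. Put $\eta_k:=\lambda_kt_k^2/\alpha_k$. Expanding the square and using \eqref{ak} and \eqref{gk}, we get, for every $y\in\HH$,
\begin{equation}\label{expand}
\|x^{k+1}-y\|^2=\|x^k-y\|^2-2\lambda_k\la w^k,\bar x^k-y\ra-2\Big(a_k-\frac{\gamma_k}2(a_k-\bar\delta)\Big)\eta_k .
\end{equation}
This leads us to define, for $\gamma>0$,
\begin{equation}\label{kstar}
\kappa^*(\gamma):=\min_{a\in[1-\delta,1]}\Big(a-\frac\gamma2(a-\bar\delta)\Big)=
\begin{cases}1-\delta-\gamma\sigma/2,&\gamma\le2,\\ 1-\gamma(1-\bar\delta)/2,&\gamma\ge2.\end{cases}
\end{equation}
Note that $\kappa^*(1)=(1-\delta+\bar\delta)/2$ and $\kappa^*(2)=\bar\delta$.

Lemma \ref{good} provides small residuals only along a subsequence. To reach the other indices, we compare the iterates with an exact proximal sequence, along which the residual cannot increase. Comparisons of this kind come from nonlinear semigroup theory; see \cite{Kob,PS}.

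\begin{proposition}\label{conv1}
Suppose that $\gamma_k\le\gamma$ for all $k$, that $\sum\gamma_k=\infty$, and that $\kappa<\kappa^*(\gamma)$. Then {\bf Method 1} always converges.
\end{proposition}
\begin{proof}
We may assume that the method does not stop. By \eqref{expand} and Lemma \ref{sep}, whenever $v\in My$,
\begin{equation}\label{fejer}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda_k\la v,\bar x^k-y\ra-2\big(\kappa^*(\gamma)-\kappa\big)\eta_k .
\end{equation}
Taking $y\in Z$ and $v=0$ shows that $\|x^k-y\|$ is nonincreasing and that $\sum\eta_k<\infty$. We have $\gamma_kd_k^2=\lambda_kg_k\le\eta_k$. Hence $\liminf_kd_k=0$, and $\|x^{k+1}-x^k\|^2=\gamma_k^2d_k^2\le\gamma\eta_k\to0$.

Fix $\varepsilon>0$, and call $k$ \emph{good} if $t_k\le\varepsilon\alpha_k$. By Lemma \ref{good} there are infinitely many good indices. Given a large $n$, let $m$ be the last good index smaller than $n$. Put $y^{m+1}:=\bar x^m$ and $q^{m+1}:=v^m$. For $m<k<n$, put
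\[
y^{k+1}:=J_{\lambda_kM}(y^k),\qquad q^{k+1}:=\frac{y^k-y^{k+1}}{\lambda_k}\in My^{k+1}.
\]
The monotonicity of $M$ gives $\la q^k-q^{k+1},q^{k+1}\ra\ge0$, so $\|q^{k+1}\|\le\|q^k\|\le\phi(\varepsilon)$. Since $x^k-y^k=(x^k-y^{k+1})-\lambda_kq^{k+1}$, we also have
\[
\|x^k-y^{k+1}\|^2\le\|x^k-y^k\|^2+2\lambda_k\la q^{k+1},x^k-y^{k+1}\ra .
\]
Insert this into \eqref{fejer} with $(y,v)=(y^{k+1},q^{k+1})$. As $k$ is not good, $\lambda_kt_k\le\eta_k/\varepsilon$, and therefore
\[
\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|^2+2\lambda_k\la q^{k+1},x^k-\bar x^k\ra\le\|x^k-y^k\|^2+\frac{2\phi(\varepsilon)}\varepsilon\,\eta_k .
\]
Summing over $m<k<n$, we obtain
\[
\|x^n-y^n\|^2\le\big(\|x^{m+1}-x^m\|+\varepsilon\alpha_{-1}\big)^2+\frac{2\phi(\varepsilon)}\varepsilon\sum_{k>m}\eta_k .
\]
As $n\to\infty$ we have $m\to\infty$, so the right-hand side tends to $(\varepsilon\alpha_{-1})^2$. Moreover, $y^n=J_M(y^n+q^n)$ gives $\|y^n-J_My^n\|\le\phi(\varepsilon)$. Since $I-J_M$ is nonexpansive,
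\[
\limsup_{n\to\infty}\|x^n-J_Mx^n\|\le\varepsilon\alpha_{-1}+\phi(\varepsilon).
\]
Letting $\varepsilon\downarrow0$ shows that $x^n-J_Mx^n\to0$. This vector belongs to $M(J_Mx^n)$, so all weak accumulation points of $(x^n)_{n\in\NN}$ lie in $Z$ by Lemma \ref{facts}(ii). Lemma \ref{facts}(iii) completes the proof.
\end{proof}

\begin{remark}\label{gap}
In Section 4.1 of \cite{BH}, the case $\alpha_k\to0$ is treated by using the rejection of $\alpha_k/\theta$ at $x^k$ along an arbitrary weakly convergent subsequence. The backtracking resumes from $\alpha_{k-1}$, so this rejection is available only at the iterations where the stepsize is reduced. Those iterations give one weak accumulation point in $Z$, which suffices in finite dimension. Proposition \ref{conv1} shows that the conclusion of \cite{BH} is correct in every Hilbert space.
\end{remark}

We can now state the main result on {\bf Method 1}.

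\begin{theorem}\label{main1}
Let $\gamma>0$, and let $\kappa^*(\gamma)$ be given by \eqref{kstar}.
\begin{description}
\item[(i)] If $\gamma_k\equiv\gamma$, then {\bf Method 1} always converges if and only if $\alpha_{-1}<4\beta\kappa^*(\gamma)$. For $\gamma=1$ this reads $\alpha_{-1}<2\beta(1-\delta+\bar\delta)$. If $\alpha_{-1}>4\beta\kappa^*(\gamma)$, the iterates can diverge geometrically on a linear variational inequality in $\RR^4$ in which $A_1$ is a gradient.
\item[(ii)] If $\alpha_{-1}<4\beta\kappa^*(\gamma)$ and $0<\gamma_k\le\gamma$ for all $k$, then {\bf Method 1} always converges if and only if $\sum\gamma_k=\infty$.
\end{description}
\end{theorem}
\begin{proof}
Both sufficiency claims follow from Proposition \ref{conv1}.

(i) Suppose that $\kappa\ge\kappa^*(\gamma)$, and let $a$ attain the minimum in \eqref{kstar}. Take $\tau=\kappa$ if $\kappa=\kappa^*(\gamma)$. Otherwise take $\tau$ with $\max\{0,\kappa^*(\gamma)\}<\tau<\kappa$. Run the method from $x^0=e$ on the problem of Lemma \ref{spiral}. If $x^k\in\CC e$ is nonzero, then $\lambda_k=\lambda:=2\gamma(a-\bar\delta)/|\zeta|^2$ and $x^{k+1}=(1-\lambda\zeta)x^k$. Furthermore,
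\[
|1-\lambda\zeta|^2=1-4\lambda(a-\tau)+2\lambda\gamma(a-\bar\delta)=1+4\lambda\big(\tau-\kappa^*(\gamma)\big).
\]
So the distance to the unique solution $0$ is constant in the first case and grows geometrically in the second.

(ii) Take $\HH=\RR$, $A_1=A_2=0$, $B=bI$ with $b=1/(2\gamma)$, and $x^0=1$. Then
\[
x^{k+1}=\Big(1-\gamma_k\frac{(1-\bar\delta)b}{1+b}\Big)x^k,
\]
and each factor lies in $[1/2,1)$. If $\sum\gamma_k<\infty$, the limit is positive, while $Z=\{0\}$.
\end{proof}

\begin{remark}
If $\alpha_{-1}\ge4\beta(1-\delta)$, take $a=\tau=1-\delta$ in Lemma \ref{spiral}. Then $\la w^k,x^k\ra=0$ at every iteration. So no rule for choosing $\gamma_k$, even an adaptive one, can decrease the distance to the solution.
\end{remark}

\subsection{The Exact Range of Method 2}

Put $\rho_k:=\|x^k-x^0\|$ and $\rho:=\dist(x^0,Z)$. Whenever $p^k$ exists, it lies in $\Gamma_k$ and in $T_k$. Hence, for every $\gamma_k>0$,
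\begin{equation}\label{radius}
\rho_{k+1}^2\ge\rho_k^2+\gamma_k^2\|p^k-x^k\|^2\ge\rho_k^2+\gamma_k^2d_k^2 .
\end{equation}
The sufficient condition follows by adapting the usual argument \cite{BC01,BH,SS}.

\begin{proposition}\label{conv2}
Suppose that $\kappa\le\bar\delta$, that $\gamma_k\le1$ for all $k$, and that $\sum\gamma_k^2=\infty$. Then {\bf Method 2} always converges.
\end{proposition}
\begin{proof}
For $z\in Z$, let $\mathbb B_z:=\{x\mid\la x^0-x,z-x\ra\le0\}$ be the ball with diameter $[x^0,z]$. It contains $x^0$. If $x^k\in\mathbb B_z$, then $z\in\Gamma_k$, and $z\in T_k$ by Lemma \ref{sep}. So $p^k$ exists, and the variational characterization of the projection gives $p^k\in\mathbb B_z$. By convexity, $x^{k+1}\in\mathbb B_z$. Thus there is no breakdown, and the choice $z=\Pi_Z(x^0)$ gives
\begin{equation}\label{ball}
\|x^k-\Pi_Z(x^0)\|^2\le\rho^2-\rho_k^2 .
\end{equation}
If the method stops at $x^k\in Z$, then $\rho_k\ge\rho$ and we are done. Otherwise \eqref{radius} and \eqref{ball} give $\sum\gamma_k^2d_k^2\le\rho^2$, so $\liminf_kd_k=0$. By Lemma \ref{good} and Lemma \ref{facts}(ii), some subsequence of $(x^k)_{k\in\NN}$ converges weakly to a point of $Z$. Since $\rho_k$ is nondecreasing and the norm is weakly lower semicontinuous, $\lim_k\rho_k\ge\rho$. The result follows from \eqref{ball}.
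\end{proof}

We examine the three hypotheses in turn, starting with the stepsize.

\begin{proposition}\label{large}
Let $\kappa>\bar\delta$ and $\gamma_k\equiv1$. There is a linear variational inequality in $\RR^4$, with $A_1$ a gradient and $A_2$ skew, on which {\bf Method 2} either breaks down or satisfies $\|x^k\|\to\infty$.
\end{proposition}
\begin{proof}
Use Lemma \ref{spiral} with $a=1$ and $\bar\delta<\tau<\min\{\kappa,1\}$, and let $x^0=e$. By \eqref{kkt} the iterates remain in $\CC e$, which we identify with $\CC$, so that $x^0=1$. By \eqref{gk}, the halfspace $T_k$ is described there by
\begin{equation}\label{toodeep}
\la\zeta x^k,x\ra\le-2(\tau-\bar\delta)|x^k|^2 .
\end{equation}
In particular, no iterate is zero. Put $m_k:=\la1-x^k,x^k\ra$. Taking the inner product of \eqref{kkt} with $x^{k+1}$ gives
\[
m_{k+1}=-2c_1(\tau-\bar\delta)|x^k|^2+c_2m_k\qquad\text{with }c_1,c_2\ge0 .
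\]
Since $m_0=0$, we get $m_k\le0$, that is, $\re x^k\le|x^k|^2$ for all $k$.

Suppose that there is no breakdown and that the nondecreasing sequence $(\rho_k)_{k\in\NN}$ is bounded. By \eqref{radius}, $d_k=2(1-\bar\delta)|x^k|/|\zeta|\to0$. So $x^k\to0$ and $\rho_k\uparrow1$. Using \eqref{radius} again,
\[
|x^{k+1}-x^k|^2\le1-\rho_k^2=2\re x^k-|x^k|^2\le|x^k|^2 .
\]
It follows that $0\le\re x^k\le|x^k|^2$ and $\la x^k,x^{k+1}\ra>0$. Hence the unit vectors $x^k/|x^k|$ approach the set $\{i,-i\}$, and consecutive ones make an acute angle. The difference of consecutive unit vectors therefore tends to zero, and
\[
\frac{\la\zeta x^k,x^{k+1}\ra}{|x^k|\,|x^{k+1}|}\to\re\zeta=2(1-\tau)>0 .
\]
This contradicts \eqref{toodeep} at $x=x^{k+1}$.
\end{proof}

We next show that the square in \eqref{radius} cannot be removed. When $p^k$ lies on the boundary of $\Gamma_k$, the step is tangent to a sphere centered at $x^0$, and the radius grows only to second order in $\gamma_k$. In the following example this happens at every iteration after the first. A fast rotation about an axis keeps the steps tangent, and an outward drift keeps the iterates away from that axis.

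\begin{proposition}\label{stall}
Let $\gamma_0\in(0,1]$ and $S>0$. There is an admissible problem in $\RR^3$ with $A_1=0$, $A_2$ affine and strongly monotone, $B$ the normal cone of a line, and $\rho\ge2$, that has the following property. For all $\gamma_1,\gamma_2,\ldots\in(0,1]$ and all $n\ge1$, {\bf Method 2} satisfies
\[
\|x^n-x^0\|\le10^{-3}\qquad\text{whenever}\qquad\sum_{k=1}^{n-1}\gamma_k^2\le S .
\]
\end{proposition}
\begin{proof}
{\bf (a)} \emph{The problem.} Let $\HH=\RR\times\CC$ and $x^0=0$. Put $b:=\delta/2$ and $g_*:=1-b-\bar\delta>0$. Choose $W\ge5$ so large that
\[
r:=\frac{2\gamma_0g_*}{3W}\le\frac\delta{2000},
\]
and put
\[
c:=\frac{16}r,\qquad\Omega:=\sqrt{W^2-(1-b)^2},\qquad\chi_*:=c+\frac{1+\Omega}r .
\]
For $\omega>0$, let $y^*:=-\Omega/(c+i\omega)$. Fix $\omega$ so large that
\begin{equation}\label{omega}
|y^*|\le\frac r8,\qquad(c+\bar\delta)|y^*|^2\le\frac{g_*}3,\qquad\frac{\omega r}2-2r\chi_*\ge\max\Big\{\sqrt{\chi_*},\frac{\sqrt S}r\Big\}.
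\end{equation}
Define
\[
A_2(h,y):=\big(bh-1,\ (1+c+i\omega)(y-y^*)\big),\qquad B:=\mathcal N_{\RR\times\{y^*\}} .
\]
The operator $A_2$ is strongly monotone, and the unique solution is $(1/b,y^*)$. So $\rho\ge2$.

\smallskip
\noindent{\bf (b)} \emph{The halfspaces.} Let $x=(h,y)$ with $h\ge0$ and $\|x\|\le2r$. Put $U:=1-bh\in[1/2,1]$ and $Y:=y-y^*$, so that $|Y|\le3r$. Then $x-F_1x=(-U,Y)\neq0$, and \eqref{test} with $\alpha=1$ reads
\[
bU^2+(1+c)|Y|^2\le\delta\big(U^2+|Y|^2\big).
\]
This holds because $(1+c)|Y|^2\le153r\le\delta/8\le bU^2$. So the stepsize $1$ is accepted, and the data in \eqref{gk} are
\begin{equation}\label{data}
-w=\big((1-b)U,\ (c+i\omega)Y\big),\qquad g=g_*U^2-(c+\bar\delta)|Y|^2\in(0,1].
\end{equation}

\smallskip
\noindent{\bf (c)} \emph{The invariant region.} Write $x^k=(h_k,y_k)$, and put $\xi:=(0,y^*)$ and $E_k:=\la x^k,x^k-\xi\ra$. Suppose that $\sum_{k=1}^{n-1}\gamma_k^2\le S$. We claim that, for $1\le k\le n$,
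\begin{equation}\label{inv}
r^2\le\rho_k^2\le\frac94r^2+\frac{r^2}S\sum_{j=1}^{k-1}\gamma_j^2,\qquad0\le4rh_k\le E_k .
\end{equation}
This gives $\rho_k\le2r\le10^{-3}$, and hence the proposition.

At $x^0=0$ we have $-w^0=(1-b,\Omega)$, which has norm $W$, and $\frac23g_*\le g_0\le g_*$ by \eqref{omega}. Since $\Gamma_0=\HH$, we get $x^1=-\gamma_0g_0w^0/W^2$. Thus $r\le\rho_1\le\frac32r$ and $0\le h_1\le\rho_1/5$. Moreover, $E_1\ge\rho_1(\rho_1-r/8)\ge\frac78r\rho_1\ge4rh_1$. So \eqref{inv} holds for $k=1$.

\smallskip
\noindent{\bf (d)} \emph{The induction step.} Assume \eqref{inv} for some $k<n$, and use the notation of (b) at $x^k$. From $4rh_k\le E_k\le\frac{17}8r\rho_k$ we get $h_k\le\frac35\rho_k$. Hence $|y_k|\ge\frac45r$ and
\begin{equation}\label{away}
|Y|\ge r/2 .
\end{equation}
Write $-w^k=\chi x^k+q$ with $\la q,x^k\ra=0$. Since $(c+i\omega)Y=(c+i\omega)y_k+\Omega$, formula \eqref{data} gives
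\[
\chi\rho_k^2=(1-b)Uh_k+c|y_k|^2+\Omega\re y_k,
\]
so $|\chi|\le\chi_*$. By \eqref{away}, $\|q\|\ge\|w^k\|-|\chi|\rho_k\ge\omega r/2-2r\chi_*$. Therefore $\|q\|^2\ge\max\{\chi_*,S/r^2\}$ by \eqref{omega}. In particular $g_k\chi\le\|q\|^2$, and Proposition \ref{tangent} yields
\[
x^{k+1}=x^k+sq,\qquad s:=\gamma_kg_k/\|q\|^2>0,\qquad s\chi\le1 .
\]
Consequently,
\[
0\le\rho_{k+1}^2-\rho_k^2=\frac{\gamma_k^2g_k^2}{\|q\|^2}\le\frac{r^2}S\gamma_k^2,
\]
which is the first part of \eqref{inv} for $k+1$. Next,
\[
0\le h_{k+1}=(1-s\chi)h_k+s(1-b)U\le(1-s\chi)h_k+s .
\]
Finally, $x^k-\xi=(h_k,Y)$, so \eqref{data} and \eqref{away} give $\la-w^k,x^k-\xi\ra=(1-b)Uh_k+c|Y|^2\ge4r$. Using $\la q,x^k\ra=0$, we conclude that
\begin{align*}
E_{k+1}&=E_k+s^2\|q\|^2+s\la q,x^k-\xi\ra\\
&\ge(1-s\chi)E_k+s\la-w^k,x^k-\xi\ra\ge4r\big((1-s\chi)h_k+s\big)\ge4rh_{k+1}.
\end{align*}
This completes the induction.
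\end{proof}

To treat over-relaxation, we show that finitely many halfspaces can be prescribed almost freely. Apart from linear independence, the only requirement is that each of them contain the solution with a fixed relative margin.

\begin{lemma}\label{interp}
Let $z,x^0,\dots,x^n,\nu^0,\dots,\nu^n\in\RR^d$. Suppose that the vectors $x^k-z$ are linearly independent, that the vectors $\nu^k$ are linearly independent, and that
\[
\la\nu^k,x^k-z\ra>\frac{1-\delta}\sigma\qquad(0\le k\le n).
\]
Regard $\RR^d$ as a subspace of $\HH:=\RR^{d+n+1}$. There are a strongly monotone Lipschitz operator $A_2$ and an affine subspace $C$ such that, with $A_1=0$ and $B=\mathcal N_C$, we have $Z=\{z\}$, and at each $x^k$ the stepsize $1$ is accepted and produces the halfspace
\[
T_k=\{x\mid\la\nu^k,x-x^k\ra\le-1\}.
\]
\end{lemma}
\begin{proof}
Translate so that $z=0$. Let $s_k:=\la\nu^k,x^k\ra-(1-\delta)/\sigma>0$. Choose $y^j\in\RR^d$ with $\la\nu^j,y^j\ra=s_j$ and $\la\nu^i,y^j\ra=0$ for $i\ne j$. Put $\bar x^j:=y^j+e'_j$, where $e'_0,\dots,e'_n$ is a basis of the orthogonal complement of $\RR^d$. The $2n+2$ vectors $x^j,\bar x^j$ are linearly independent. Let $C$ be the span of the $\bar x^j$, and choose $f^i\in C^\perp$ with $\la f^i,x^i\ra=1$ and $\la f^i,x^j\ra=0$ for $j\ne i$.

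Put $u^k:=x^k-\bar x^k$ and $w^k:=\sigma\|u^k\|^2\nu^k$, so that $\la w^k,u^k\ra=(1-\delta)\|u^k\|^2$. For $\Lambda>0$, prescribe
\[
A_20:=0,\qquad A_2x^k:=u^k+\Lambda f^k,\qquad A_2\bar x^k:=w^k+\Lambda f^k .
\]
We list $\la A_2x-A_2y,x-y\ra$ for all pairs of distinct prescribed points. Here $i\ne j$, and ``const'' denotes a number independent of $\Lambda$:
\[
\begin{array}{ll@{\qquad\qquad}ll}
(x^i,\bar x^i):&\delta\|u^i\|^2,&(x^i,0):&\Lambda+\text{const},\\[2pt]
(\bar x^i,0):&\sigma s_i\|u^i\|^2,&(x^i,\bar x^j):&\Lambda+\text{const},\\[2pt]
(\bar x^i,\bar x^j):&\sigma s_i\|u^i\|^2+\sigma s_j\|u^j\|^2,&(x^i,x^j):&2\Lambda+\text{const}.
\end{array}
\]
For large $\Lambda$ all these numbers are positive, and we extend $A_2$ by Proposition \ref{extend}. Then $0\in Z$, and strong monotonicity gives $Z=\{0\}$.

We have $F_1x^k=\Pi_C(\bar x^k-\Lambda f^k)=\bar x^k$, and \eqref{test} holds by the first entry of the list. The normal vector of $T_k$ is $u^k-(A_2x^k-A_2\bar x^k)=w^k$, and $g_k=\sigma\|u^k\|^2$. By \eqref{gk}, $T_k$ is the required halfspace.
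\end{proof}

\begin{proposition}\label{over}
Suppose that $\gamma_K>1$ for some $K\ge1$. There is a strongly monotone Lipschitz variational inequality in $\RR^{2K+5}$, with $A_1=0$, on which {\bf Method 2} satisfies $\rho_{K+2}>\rho$. All later iterates, as long as they exist, are at distance at least $\rho_{K+2}-\rho$ from the unique solution.
\end{proposition}
\begin{proof}
Let $e_0,\dots,e_{K+2}$ be an orthonormal basis of $\RR^{K+3}$. Put $x^k:=\sum_{j<k}\gamma_je_j$ for $0\le k\le K+1$, so that $x^0=0$ and $x^K\neq0$. Since $\gamma_K>1$, we can choose $c$ with $\|x^K\|^2/\gamma_K<c<\|x^K\|^2$. For $R,\varepsilon>0$, define
\[
z:=R(x^K-ce_K)+e_{K+2},\qquad
-\nu^k:=\begin{cases}e_k,&k<K,\\ x^K+e_K,&k=K,\\ -x^{K+1}+\varepsilon e_{K+1},&k=K+1.\end{cases}
\]
The vectors $\nu^k$ form a triangular system, so they are linearly independent. The points $x^k$ are affinely independent and $z$ lies outside their affine hull, so the vectors $x^k-z$ are linearly independent too. In the three cases, $\la-\nu^k,z\ra$ equals
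\[
R\gamma_k,\qquad R\big(\|x^K\|^2-c\big),\qquad R\big(c\gamma_K-\|x^K\|^2\big),
\]
respectively. Each is a positive multiple of $R$, while $\la\nu^k,x^k\ra$ depends on neither $R$ nor $\varepsilon$. So we can fix $R$, independently of $\varepsilon$, such that Lemma \ref{interp} applies with $n=K+1$.

Run {\bf Method 2} from $0$ on the resulting problem. Apply Proposition \ref{tangent} with $w=\nu^k$ and $g=1$. For $k\le K$ we have $q=e_k$ and $\chi\in\{0,1\}$, so $p^k=x^k+e_k$. Thus the method does generate $x^0,\dots,x^{K+1}$. For $k=K+1$ we have $q=\varepsilon e_{K+1}$ and $\chi=-1$, so
\[
x^{K+2}=x^{K+1}+\frac{\gamma_{K+1}}\varepsilon\,e_{K+1}.
\]
For small $\varepsilon$ this gives $\rho_{K+2}>\|z\|=\rho$. The last claim follows from \eqref{radius}.
\end{proof}

The preceding propositions combine into the main result on {\bf Method 2}.

\begin{theorem}\label{main2}
The following hold.
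\begin{description}
\item[(i)] If $\gamma_k\equiv1$, then {\bf Method 2} always converges if and only if $\alpha_{-1}\le4\beta\bar\delta$.
\item[(ii)] If $\alpha_{-1}\le4\beta\bar\delta$ and $\gamma_0\le1$, then {\bf Method 2} always converges if and only if
\[
\gamma_k\le1\quad\text{for all }k\ge1\qquad\text{and}\qquad\sum_{k\in\NN}\gamma_k^2=\infty .
\]
\end{description}
\end{theorem}
\begin{proof}
Sufficiency in both parts is Proposition \ref{conv2}, and necessity in (i) is Proposition \ref{large}. In (ii), Proposition \ref{over} shows that $\gamma_k\le1$ is necessary. If this holds and $\sum\gamma_k^2<\infty$, apply Proposition \ref{stall} with $S=\sum_{k\ge1}\gamma_k^2$.
\end{proof}

\begin{remark}[Inexact projections]
In the proof of Proposition \ref{over}, take $\gamma_K=1+\epsilon$ with $\epsilon>0$, and $\gamma_k=1$ for $k\neq K$. Then $x^{K+1}\in T_K\cap\Gamma_K$ and $\|x^{K+1}-p^K\|=\epsilon=\epsilon\|p^K-x^K\|$. So, for every positive absolute or relative tolerance, there is a problem on which one feasible inexact projection within that tolerance destroys convergence, although all the other projections are exact.
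\end{remark}

\begin{remark}[Relaxation from the starting point]
The under- and over-projections of \cite{BH} could also be read as $x^{k+1}=x^0+\gamma(p^k-x^0)$ with a constant $\gamma\ne1$. This version fails for simpler reasons. Assume \eqref{old} and $x^0\notin Z$. If $0<\gamma<1$, the induction in Proposition \ref{conv2} still gives $Z\subseteq T_k\cap\Gamma_k$, so $\rho_k\le\gamma\rho$ for all $k$. If $\gamma>1$, then $\rho_1>0$ and $\rho_{k+1}\ge\gamma\rho_k$, so every run that neither stops nor breaks down is unbounded.
\end{remark}

\section{Concluding Remarks}\label{sec5}

The two methods use the same halfspace $T_k$, but they tolerate different parameters. {\bf Method 1} can converge although $T_k$ cuts off the solution set, and under \eqref{old} it admits every nonsummable sequence of under-relaxations. For the unrelaxed {\bf Method 2}, hypothesis \eqref{old} cannot be weakened at all. Under that hypothesis, its under-relaxations must fail to be square summable, and no over-relaxation is allowed after the first step. Both stepsize thresholds are proportional to $\beta$, so the backtracking does not remove the need for a lower bound on the cocoercivity constant.

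Two questions remain open. We have not determined whether under-relaxation allows {\bf Method 2} to use some initial stepsizes larger than $4\beta\bar\delta$. Also, our stepsize examples and the example of Proposition \ref{stall} rely on a skew component of $A_2$, so the exact ranges may be larger when all three operators are subdifferentials.

\end{document}
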